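\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\sC}{\mathsf C}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fr}{\mathfrak r}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Window--Ridge Threshold for Ridge-Regularized Hotelling
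Change-Point Tests for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short the windows and how small the ridge can be in a
ridge-regularized Hotelling scan of a functional time series. Zhao and Feng
(2026) derived the null law of this scan for a fixed finite ridge grid and for
windows proportional to the sample size $n$. We show that their Gaussian
reference approximates the whole field of local statistics, uniformly over all
rejection boundaries, for every ridge $a$ and window length $L$ with
$aL\gtrsim n^{2/\nu}/\log n$. Here $\nu>2$ is the number of finite moments, and
the ridge ranges over a continuum whose lower end may vanish at an explicit
polynomial rate. Within that range the condition on $aL$ is necessary,
including the logarithm: if it fails, there are independent errors for which
the null rejection probability tends to one along a subsequence. The errors
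need only be $L^\nu$--$m$-approximable, and the number of basis coefficients is
not restricted by $n$. The Cauchy combination is valid for growing ridge grids
without a regularity condition on its limit law.
\end{abstract}

\section{Introduction}

Many data sets consist of curves recorded one after another, such as yearly
temperature profiles or daily price paths. One of the first questions asked of
them is whether the mean curve has stayed the same. Tests built on a few
principal components \citep{Berkes} standardize the retained directions and
ignore the others. Fully functional tests \citep{ARS} keep every direction but
are dominated by the noisiest ones.

Ridge regularization lies between these choices. \citet{LiXu} use it for
independent high-dimensional vectors. \citet{KRW} obtain the null limit of a
functional CUSUM whose ridge is the largest estimated eigenvalue. The closest
work is \citet{ZF}, from which we take the statistic, the covariance estimator
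and the reference law. Their Theorem~3.1 gives a joint weighted-bridge limit
for a fixed finite ridge grid and a trimmed scan. It assumes more than four
moments, quadratically weighted dependence coefficients, and a growth bound on
the number $p$ of scores. Their Theorem~3.2 calibrates a Cauchy combination
under a further condition on its limit law. They explicitly exclude ridges that
tend to zero or infinity. They also propose, without a validity result, to use
the same reference for local scans.

Local scans have a literature of their own. For scalar moving sums,
\citet{EK} start from a strong approximation with error $O(n^{1/\nu})$ and
require windows much longer than $n^{2/\nu}\log n$. For Euclidean norms of
moving sums, \citet{Wu26} gives a Gaussian approximation that permits large
dimension, with a bound that vanishes only for windows longer than $n^{2/3}$.
\citet{BD} approximate maxima of Hilbert norms of many CUSUM processes.
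\citet{KDW} scan functional data at all scales, but under polynomial moments
their weights damp short windows by a power of the scale. To our knowledge,
none of these results allows a vanishing ridge.

Short windows and small ridges cannot be treated separately. With $\nu$
moments, the largest error can be almost of size $n^{1/\nu}$. If it points in a
direction of small variance, it adds about $n^{2/\nu}/(aL)$ to a statistic with
ridge $a$ and window length $L$. When few directions have variance above $a$,
the Gaussian scan is of order $\log n$. This suggests the threshold
\begin{equation}
 aL\asymp n^{2/\nu}/\log n. \label{eq:threshold}
\end{equation}
For scalar independent data, where there is no ridge, the same comparison
appears in the first-order law for delayed sums of \citet{Lai}.

We prove three results. First, the reference law is valid on and above
\eqref{eq:threshold}, simultaneously for all windows, all ridges above an
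explicit floor, and all rejection boundaries. This needs only $\nu>2$ moments
and summable dependence coefficients, with no bound on $p$ in terms of $n$.
Second, both the supremum over a continuum of ridges and the Cauchy combination
over a growing grid have exact asymptotic level. Third, the threshold cannot be
lowered by any factor tending to infinity.

The proof splits the errors into bounded independent block sums and a sparse
set of large blocks. The bounded sums are replaced by Gaussian ones, using the
smooth maximum as in \citet{CCK} and a randomized Lindeberg scheme in the spirit
of \citet{DZ}. On the threshold, a large block can move a statistic by far more
than the fluctuation of the scan maximum. We show that the affected statistics
nevertheless stay below the maximum. The tool is a dilation inequality for
unions of convex sets. It is related to the logarithmic bounds for Gaussian
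polytopes of \citet{DNS} and \citet{Vijay}.

Section~\ref{sec:model} defines the statistics, Section~\ref{sec:main} states
the results, and Section~\ref{sec:conclusion} discusses what remains open. The
Appendix lists the auxiliary results and then gives all proofs.

\section{Model and methodology}\label{sec:model}

Let $\cH=H^\varsigma[0,1]$ be the Sobolev space, with norm $|\cdot|$ and inner
product $\ip{\cdot}{\cdot}$. We write $\norm{\cdot}$ for the Euclidean norm,
$\norm{\cdot}_1$ for the trace norm, and $\norm{Y}_{L^s}=(\E|Y|^s)^{1/s}$.
A window $W$ is a set of consecutive integers, and $|W|$ is its length.
The abbreviation w.h.p.\ means with probability tending to one. Constants
$c,C>0$ depend only on the error law and on fixed parameters, and inequalities
are asserted for large $n$.

Under the null hypothesis $H_0$, the curves are $X_i=\mu+e_i$, $1\le i\le n$,
with centered stationary errors $e_i$.

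\subsection{Numerical scores and difference-based long-run covariance}

Each curve is recorded at $N$ equispaced points of $[0,1]$, including the
endpoints. Let $Q_N$ be the trapezoidal rule on this grid, and let
$\phi_1,\phi_2,\ldots$ be the real Fourier basis, ordered by frequency. The
scores are $\widehat\xi_i=\cJ X_i$, where
$\cJ f=\{Q_N(f\phi_j)\}_{j\le p}\in\R^p$.

Fix $c_0,\ldots,c_m$ with $\sum c_j=0$ and $\sum c_j^2=1$. For a spacing $h$,
put $N_D=n-mh$ and $\Upsilon_i=\sum_jc_j\widehat\xi_{i+(m-j)h}$. Following
\citet{ZF}, who adapt \citet{Chan}, define
\[
 \widehat\Omega^{\rm DB}
 =\sum_{\substack{1\le i,j\le N_D\\ |i-j|<\ell}}
 \frac{K\{(i-j)/\ell\}}{N_D-|i-j|}\,\Upsilon_i\Upsilon_j^\top .
\]
Its positive part $\widehat\Omega^+$ has eigenvalues
$\widehat\lambda_1\ge\cdots\ge\widehat\lambda_p$ and trace $\widehat\ft$.
No test rejects when $\widehat\ft=0$.

\subsection{Local ridge statistics}

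A \emph{split} is a triple $I=(i_0,k,i_1)$ with $0\le i_0<k<i_1\le n$. Its
\emph{arms} are $(i_0,k]$ and $(k,i_1]$, and $L_I$ is the length of the shorter
arm. The contrast of a sequence $x$ is
\[
 \sC_I(x)=\sqrt{\frac{(k-i_0)(i_1-k)}{i_1-i_0}}
 \Big\{\frac1{i_1-k}\sum_{k<i\le i_1}x_i-\frac1{k-i_0}\sum_{i_0<i\le k}x_i\Big\}
 =\sum_i\mathsf c_{I,i}x_i .
\]
Thus $\sum_i\mathsf c_{I,i}^2=1$, and $|\mathsf c_{I,i}|\le|W|^{-1/2}$ on an arm
$W$. For $0<a\le1$, put
\[
 \widehat V_a(I)=\sC_I(\widehat\xi)^\top
 \{(1-a)\widehat\Omega^++a\widehat\ft\,\mathbf I_p\}^{-1}\sC_I(\widehat\xi),
 \qquad
 \widehat w_j(a)=\frac{\widehat\lambda_j}{(1-a)\widehat\lambda_j+a\widehat\ft},
\]
\[
 \widehat A_s(a)=\sum_j\widehat w_j(a)^s\quad(s=1,2),\qquad
 D_a(I)=\frac{\widehat V_a(I)-\widehat A_1(a)}{\{2\widehat A_2(a)\}^{1/2}} .
\]
The statistic $D_a(I)$ equals that of \citet{ZF} with their ridge set to
$a/(1-a)$. Our value $a=1$ is their infinite ridge. Their trimmed scan uses the
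splits $(0,k,n)$ with $\epsilon n\le k\le(1-\epsilon)n$.

\subsection{Direct calibration from the Gaussian reference}

Let $Z_{ij}$ be independent standard normal variables, independent of the data.
Put $U_{j,I}=\sum_i\mathsf c_{I,i}Z_{ij}$ and
\[
 V_a^*(I)=\sum_j\widehat w_j(a)U_{j,I}^2,\qquad
 D_a^*(I)=\frac{V_a^*(I)-\widehat A_1(a)}{\{2\widehat A_2(a)\}^{1/2}} .
\]
For the splits $(0,k,n)$, this is the conditional bridge process of \citet{ZF}.
Let $\Pp^*$ denote probability given the data, and fix $0<\alpha<1$. The
\emph{calibrated test} based on a functional of $D$ rejects when it exceeds the
$(1-\alpha)$ quantile, under $\Pp^*$, of the same functional of $D^*$.

One such functional is the Cauchy combination \citep{LiuXie}. Take ridges
$a^{(1)},\ldots,a^{(G)}$, nonempty sets of splits
$\mathcal S_1,\ldots,\mathcal S_G$, and positive weights $\varpi_v$ with sum
one. Let $\widehat F_v$ be the $\Pp^*$-distribution function of
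$\max_{I\in\mathcal S_v}V^*_{a^{(v)}}(I)$, and set
\[
 P_v=1-\widehat F_v\Big\{\max_{I\in\mathcal S_v}\widehat V_{a^{(v)}}(I)\Big\},
 \qquad \mathfrak C_n=\sum_{v=1}^G\varpi_v\cot(\pi P_v),
\]
with $\cot\pi=-\infty$.

\section{Main theoretical results}\label{sec:main}

We use four assumptions.

\begin{assumption}[Weak dependence]\label{as:dep}
Let $\varsigma>3/2$ and $\nu>2$. The errors are
$e_i=\mathfrak G(\eta_i,\eta_{i-1},\ldots)\in\cH$, with $\mathfrak G$ measurable
and $\eta_i$ i.i.d., and $\E e_0=0$, $\E|e_0|^\nu<\infty$. Let $e_{0,j}$ be
obtained from $e_0$ by replacing $\eta_{-j},\eta_{-j-1},\ldots$ with independent
copies. The coefficients $\mathfrak d(j)=\norm{e_0-e_{0,j}}_{L^\nu}$ satisfy
$\sum_{j\ge1}\mathfrak d(j)<\infty$. The long-run covariance
$\Sigma=\sum_{j\in\mathbb Z}\mathcal C_j$, where
$\mathcal C_j=\E(e_j\otimes e_0)$, is not zero.
\end{assumption}

This is the $L^\nu$--$m$-approximability of \citet{HK}. By comparison,
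\citet{ZF} require $\varsigma>5/2$, $\nu>4$ and
$\sum j^2\mathfrak d(j)<\infty$.

\begin{assumption}[Grid]\label{as:grid}
$p\to\infty$ and $p\le N-2$.
\end{assumption}

\begin{assumption}[Kernel and bandwidth]\label{as:kernel}
The kernel $K$ is even and bounded. For some $\beta>0$, we have
$|1-K(x)|\le C|x|^\beta$ on $[-1,1]$ and
$\sum_{j\ge1}j^\beta\norm{\mathcal C_j}_1<\infty$. Moreover $\ell\to\infty$,
$\ell=o(n)$ and $2\ell\le h\le C\ell$.
\end{assumption}

The summability holds automatically for $\beta<1/2$, by
Lemma~\ref{lem:DB}. It also holds whenever $\sum j^\beta\mathfrak d(j)<\infty$,
because $\norm{\mathcal C_j}_1\le C\mathfrak d(j)$.

The scores have long-run covariance $\Omega_n=\cJ\Sigma\cJ^*$. Define
$\lambda_j$, $\ft$, $w_j(a)$ and $A_s(a)$ from $\Omega_n$ as their estimates
were defined from $\widehat\Omega^+$, and put
\[
 \fr_n=\ell^{1/2}n^{-\min(1/2,\,1-2/\nu)}+\ell^{-\beta}.
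\]

\begin{assumption}[Smallest ridge]\label{as:ridge}
For some $0<\rho<\min(2/\nu,1-2/\nu)$, we have $n^{-\rho}\le a_n\le1$, and
\[
 \mathfrak e_n:=\fr_n\{A_1(a_n)+\log n\}\log n/a_n\longrightarrow0 .
\]
\end{assumption}

Lemma~\ref{lem:scores} gives $A_1(a)\le Ca^{-1/4}$. Hence
$\mathfrak e_n\to0$ for every spectrum if
\begin{equation}
 \fr_n\log^2n=o(a_n^{5/4}). \label{eq:floor}
\end{equation}

\subsection{Null distribution and direct calibration}

Fix any $c_*>0$ and define the admissible pairs
\[
 \cA_n=\{(I,a):a_n\le a\le1,\ aL_I\ge c_*n^{2/\nu}/\log n\}.
\]

\begin{theorem}[Uniform null approximation]\label{thm:main}
Under $H_0$ and Assumptions~\ref{as:dep}--\ref{as:ridge},
\[
 \sup_x\Big|\Pp\{D_a(I)\le x(I,a)\text{ on }\cA_n\}
 -\Pp^*\{D_a^*(I)\le x(I,a)\text{ on }\cA_n\}\Big|\longrightarrow0
\]
in outer probability. The supremum is over all functions
$x:\cA_n\to(-\infty,\infty]$.
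\end{theorem}

Setting $x=\infty$ removes a pair. The theorem therefore covers trimmed scans,
moving sums, and the admissible splits of randomly drawn intervals, with
arbitrary weights and scale penalties.

Consider the assumptions and tuning of \citet{ZF}, with $\beta=2$ and
$\ell\asymp n^{1/4}$, and apply the theorem with $\nu=4$. Then
$\fr_n\asymp n^{-3/8}$. Their trimmed scan is covered simultaneously for all
ridges above $n^{-\rho}$, for any $\rho<3/10$. For a fixed ridge, the arms may
be as short as $\sqrt n/\log n$.

\begin{theorem}[Exact asymptotic level]\label{thm:level}
Under the conditions of Theorem~\ref{thm:main}, the rejection probability of the
calibrated test tends to $\alpha$ for each of the following statistics.
\begin{enumerate}
\item[(a)] $\sup_{(I,a)\in\mathcal B_n}\{D_a(I)-x_n(I,a)\}$, for any nonempty
$\mathcal B_n\subseteq\cA_n$ and any bounded function $x_n$.
\item[(b)] $\mathfrak C_n$, whose ingredients may all depend on $n$, provided
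that $\mathcal S_v\times\{a^{(v)}\}\subseteq\cA_n$ for every $v$,
$G=n^{o(1)}$ and $G^3\mathfrak e_n\to0$.
\end{enumerate}
\end{theorem}

Part (b) does not use the condition $\mathsf{CR}_\alpha$ of \citet{ZF}. In the
example above it permits a dyadic grid over the whole ridge range.

For ridges bounded away from zero and a trimmed scan, the logarithms in
Assumption~\ref{as:ridge} are not needed. The next statement, a by-product of
the covariance bound, contains the weak convergence in Theorem~3.1 of
\citet{ZF}.

\begin{corollary}[Weighted-bridge limit]\label{cor:bridge}
Suppose $H_0$ and Assumptions~\ref{as:dep}--\ref{as:kernel} hold and
$\fr_n\to0$. Let $w_j^\infty(a)$ be the weights formed from the long-run
covariance of $(e_i)$ on $L^2[0,1]$, and let $B_j$ be independent Brownian
bridges. For fixed $a_-\in(0,1)$ and $\epsilon\in(0,1/2)$,
\[
 D_a(0,\lfloor nt\rfloor,n)\Rightarrow
 \frac{\sum_jw_j^\infty(a)[B_j(t)^2/\{t(1-t)\}-1]}
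 {\{2\sum_jw_j^\infty(a)^2\}^{1/2}}
 \quad\text{in }\ell^\infty([a_-,1]\times[\epsilon,1-\epsilon]).
\]
\end{corollary}

\subsection{The exact window--ridge threshold}

\begin{theorem}[Necessity and sufficiency]\label{thm:sharp}
Fix $\varsigma$, $\nu$, $\beta$ and tuning sequences as in
Assumptions~\ref{as:dep}--\ref{as:kernel}. Let $n^{-\rho}\le a_n\le1$, with
$\rho$ as in Assumption~\ref{as:ridge}, and suppose \eqref{eq:floor} holds. For
integers $1\le L_n\le n/2$, consider the calibrated test based on
\[
 \sup_{a_n\le a\le1}\ \max_{I:\,L_I\ge L_n}D_a(I).
\]
Its null rejection probability tends to $\alpha$ for every error process
satisfying Assumptions~\ref{as:dep} and~\ref{as:kernel} if and only if
\begin{equation}
 \liminf_{n\to\infty}\frac{a_nL_n\log n}{n^{2/\nu}}>0. \label{eq:iff}
\end{equation}
If \eqref{eq:iff} fails, this class contains an i.i.d.\ sequence for which the
null rejection probability has upper limit one.
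\end{theorem}

For example, take $\nu=4$ and the tuning above. Windows of length $n^{0.6}$ are
admissible with a fixed ridge, and the ridge $n^{-0.2}$ is admissible with a
trimmed scan. Used together, they can drive the size to one.

\section{Conclusion}\label{sec:conclusion}

Under a moment assumption, the Gaussian calibration of ridge scans is governed
by the product of the ridge and the window length. The threshold is exact for
the moment class, although a particular light-tailed process may allow shorter
windows.

We do not claim that Assumption~\ref{as:ridge} is optimal. Its condition on
$\mathfrak e_n$ serves only to replace $\Omega_n$ by its estimate; see
Lemma~\ref{lem:oracle}. The exponent $1-2/\nu$ is where the threshold reaches
windows as long as the sample. The exponent $2/\nu$ matters only for $\nu>4$,
and comes from using one block length for all windows. Removing it, and studying
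power near the threshold, are natural next problems.

\appendix
\section{Auxiliary results for the main theorems}

The assumptions persist when $\varsigma$ is decreased. Except in the
counterexample of Theorem~\ref{thm:sharp}, we therefore take
$3/2<\varsigma<2$. Lemmas~\ref{lem:scores} and~\ref{lem:DB} use
Assumptions~\ref{as:dep}--\ref{as:kernel}. The remaining lemmas use only
Assumptions~\ref{as:dep} and~\ref{as:grid} and the bound $a_n\ge n^{-\rho}$.

\subsection{Numerical scores and long-run covariance}

\begin{lemma}[Score map]\label{lem:scores}
We have $\norm{\cJ f}^2\le Q_N(f^2)$, and $\cJ\phi_j$ is the $j$th unit vector
for $j\le p$. The singular values of $\cJ:\cH\to\R^p$ satisfy
$s_j(\cJ)\le Cj^{-\varsigma}$. Moreover $c\le\lambda_1\le\ft\le C$ and
$A_1(a)\le Ca^{-1/4}$. Each $w_j(a)$ lies in $[0,1]$ and is nonincreasing in $a$,
and $w_1(a)\ge c_w$ for a constant $c_w>0$.
\end{lemma}

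\begin{lemma}[Trace-norm rate]\label{lem:DB}
Assumption~\ref{as:dep} alone implies
$\sum j^b\norm{\mathcal C_j}_1<\infty$ for $b<1/2$. Under $H_0$,
$\norm{\widehat\Omega^+-\Omega_n}_1=O_{\Pp}(\fr_n)$.
\end{lemma}

\subsection{Independent blocks and quadratic forms}

Put
\[
 \sigma=\frac{1-2/\nu-\rho}3,\qquad
 \gamma=\min\Big\{\frac\sigma{8\nu},\frac{2/\nu-\rho}5\Big\},\qquad
 u=n^{1/\nu-\gamma}.
\]
Let $q$ be the largest power of two not exceeding $n^{2/\nu-4\gamma}$, so that
\begin{equation}
 n^{\rho+\gamma}/2\le q\le u^2n^{-2\gamma}\le n^{1-3\sigma}. \label{eq:q}
\end{equation}
Let $n'$ be the least power of two with $n'\ge n$, and cut $(0,n']$ into blocks
$B$ of length $q$. For an array $x=(x_B)$ in $\cH$, write
$z_I(x)=\sum_B\mathsf c_{I,B}x_B$, where
$\mathsf c_{I,B}=q^{-1}\sum_{i\in B}\mathsf c_{I,i}$. For $(I,a)\in\cA_n$,
\begin{equation}
 q\sum_B\mathsf c_{I,B}^2\le1,\qquad
 u|\mathsf c_{I,B}|\le Cn^{-\gamma}\sqrt{a\log n}. \label{eq:coef}
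\end{equation}

\begin{lemma}[Block decomposition]\label{lem:blocks}
On an extended probability space there are i.i.d.\ centered elements $\zeta_B$
with $|\zeta_B|\le2u$, and a random set of \emph{bad} blocks independent of
$(\zeta_B)$. Each block is bad with probability at most
$\bar\pi=qn^{-1+2\nu\gamma}$. Let $\chi_I$ indicate that $I$ has an arm of
length at most $n^{1-2\sigma}$ that meets a bad block. For some $\delta>0$ the
following hold.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$, w.h.p.\
$|\sC_I(e)-z_I(\zeta)|\le(n^{-\delta}+\varepsilon\chi_I)\sqrt{a\log n}$ on
$\cA_n$.
\item[(b)] $\E|\zeta_B|^2\le Cq$, and
$\E\ip f{\zeta_B}^2\le Cq\{\ip f{\Sigma f}+n^{-\rho}|f|^2\}$ for $f\in\cH$.
\item[(c)] Independently of the preceding variables, one can construct i.i.d.\
centered Gaussian $\Gamma_B$ with the covariance of $\zeta_B$, and i.i.d.\
$g_i\sim N(0,\Sigma)$, with the following property. If
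$\widetilde\Gamma_B=\Gamma_B\ind(|\Gamma_B|\le u)$, then w.h.p.\
$|\sC_I(g)-z_I(\widetilde\Gamma)|\le n^{-\delta}\sqrt{a\log n}$ on $\cA_n$.
\end{enumerate}
\end{lemma}

Let $R_a=\{(1-a)\Omega_n+a\ft\,\mathbf I_p\}^{-1}$, and put
$V_a(z)=\norm{R_a^{1/2}\cJ z}^2$ for $z\in\cH$. The singular value decomposition
of $R_a^{1/2}\cJ$ gives orthogonal $f_1,\ldots,f_p\in\cH$, depending on $a$, with
\begin{equation}
 V_a(z)=\sum_j\ip{f_j}z^2,\qquad |f_j|\le Ca^{-1/2}j^{-\varsigma},\qquad
 \sum_{i,j}b_ib_j\ip{f_i}{\Sigma f_j}\le\sum_jb_j^2 \label{eq:svd}
\end{equation}
for all real $b_j$. The last bound holds because
$R_a^{1/2}\Omega_nR_a^{1/2}$ has eigenvalues $w_j(a)\le1$. Fix
$1<\theta<2\varsigma/3$ and define the auxiliary form
$H_a(z)=\sum_jj^{-\theta}\ip{f_j}z^2$. It controls the gradient of $V_a$, and its
Gaussian mean is bounded uniformly in $a$.

\begin{lemma}[Dimension-free derivative bounds]\label{lem:forms}
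Let $a\ge n^{-\rho}$, let $Q$ be $V_a$ or $H_a$, and let $Q(\cdot,\cdot)$ be its
bilinear form. Then
\begin{equation}
 |Q(z,x)|\le C\{H_a(z)/a\}^{1/2}|x|,\qquad Q(x)\le C|x|^2/a. \label{eq:Q1}
\end{equation}
If $\xi$ has the law of $\zeta_B$ or of $\widetilde\Gamma_B$, then
\begin{equation}
 \E|Q(z,\xi)|^3\le CH_a(z)^{3/2}qu/\sqrt a,\qquad
 \E Q(\xi)^{3/2}\le Cqu/\sqrt a. \label{eq:Q2}
\end{equation}
\end{lemma}

\subsection{Gaussian approximation with known covariance}

A \emph{boundary} is a function $y:\cA_n\to(-\infty,\infty]$ that is bounded
below and not identically infinite. Given boundaries $y_1,\ldots,y_G$ and a
field $(z_I)$ in $\cH$, let $M\in\R^G$ have coordinates
\[
 M_v=\sup_{(I,a)\in\cA_n}\{V_a(z_I)-y_v(I,a)\}.
\]
We write $M(e)$, $M(g)$, $M(\zeta)$ and $M(\widetilde\Gamma)$ for the fields
$\sC_I(e)$, $\sC_I(g)$, $z_I(\zeta)$ and $z_I(\widetilde\Gamma)$. After
diagonalizing $\Omega_n$, we may take
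\begin{equation}
 V_a\{\sC_I(g)\}=\sum_jw_j(a)U_{j,I}^2. \label{eq:gaussfield}
\end{equation}
An \emph{upper set} is a Borel set $\cU\subseteq\R^G$ with
$\cU+[0,\infty)^G\subseteq\cU$. A scalar added to a vector is added to every
coordinate. Let $\cA_n'$ consist of the pairs in $\cA_n$ with
$n^5a\in\mathbb N$. It has at most $n^8$ elements. In the next three lemmas
$G=n^{o(1)}$, and all bounds are uniform over boundaries and upper sets.

\begin{lemma}[Replacement]\label{lem:replace}
There is a constant $C_0$ such that, w.h.p., $H_a\{z_I(\zeta)\}$ and
$H_a\{z_I(\widetilde\Gamma)\}$ are at most $C_0\log n$ on $\cA_n'$. If the
boundaries are infinite outside $\cA_n'$, then
\[
 \Pp\{M(\zeta)\in\cU\}\le\Pp\{M(\widetilde\Gamma)+n^{-\gamma/5}\in\cU\}+o(1),
\]
and the same holds with $\zeta$ and $\widetilde\Gamma$ interchanged.
\end{lemma}

\begin{lemma}[Stability of Gaussian maxima]\label{lem:stable}
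(a) For $\omega\ge1/n$,
\[
 \Pp\{M(g)+\omega\in\cU\}-\Pp\{M(g)-\omega\in\cU\}\le CG(\omega\log n)^{1/3}.
\]
(b) There is a constant $\varepsilon_0>0$ with the following property. If
$M^\pm$ is formed with the boundaries $y_v\mp\varepsilon_0\chi_I\log n$, then
w.h.p.\ $M^-(g)=M(g)=M^+(g)$.
\end{lemma}

\begin{lemma}[Known covariance]\label{lem:oracle}
$\Pp\{M(e)\in\cU\}-\Pp\{M(g)\in\cU\}\to0$.
\end{lemma}

\section{Preliminary operator and probability results}

We use the following standard inequalities. For Hilbert-valued martingale
differences $d_i$ and $s>1$, the square-function inequality \citep{Burk} gives
\begin{equation}
 \Big\|\sum_id_i\Big\|_{L^s}^{\min(s,2)}\le C_s\sum_i\norm{d_i}_{L^s}^{\min(s,2)}.
 \label{eq:burk}
\end{equation}
If the $d_i$ are independent, $|d_i|\le b$ and $\sum\E|d_i|^2\le s^2$, then
\citep{Pinelis}
\begin{equation}
 \Pp\Big\{\Big|\sum_id_i\Big|>C(s\sqrt x+bx)\Big\}\le2e^{-x}. \label{eq:bern}
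\end{equation}
For summable $b_j\ge0$ and independent standard normal $Z_j$
\citep[Lemma~1]{LM},
\begin{equation}
 \Pp\Big\{\Big|\sum_jb_j(Z_j^2-1)\Big|>2\Big(x\sum_jb_j^2\Big)^{1/2}
 +2x\max_jb_j\Big\}\le2e^{-x}. \label{eq:LM}
\end{equation}
In particular, for $x\ge1$, the squared Hilbert norm of a centered Gaussian
element exceeds $5x$ times its mean with probability at most $2e^{-x}$. If $f$ is
a $1$-Lipschitz function of a standard Gaussian vector and $s\ge0$, then
\citep{Borell}
\begin{equation}
 \Phi^{-1}\{\Pp(f\le t+s)\}\ge\Phi^{-1}\{\Pp(f\le t)\}+s. \label{eq:iso}
\end{equation}
A standard Gaussian vector conditioned on a convex set has covariance at most
the identity \citep{BL}. Finally, by Lidskii's inequality, the $\ell^1$ distance
between the ordered eigenvalues of two symmetric matrices is at most the trace
norm of their difference.

\begin{lemma}[Dilation]\label{lem:dilate}
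Let $\mathsf N$ be standard Gaussian measure on $\R^d$. If $E$ is a disjoint
union of at most $J$ convex Borel sets and $r\ge1$, then
\[
 \mathsf N(rE)\ge J^{1-r^2}\mathsf N(E)^{r^2},\qquad
 \mathsf N(E)-\mathsf N(rE)\le(r^2-1)(1+\log J).
\]
\end{lemma}

\begin{proof}
Let $A$ be convex with positive measure, and let $Z\sim\mathsf N$. Put
$\psi(r)=-\log\mathsf N(rA)$ and $b=\E(Z\mid Z\in rA)$. Differentiate
$\mathsf N(rA)=(2\pi)^{-d/2}\int_Ar^de^{-r^2\norm x^2/2}dx$ and use the
covariance bound:
\[
 r\psi'(r)=\E(\norm Z^2\mid Z\in rA)-d\le\norm b^2 .
\]
By Jensen's inequality,
$e^{\norm b^2}\le\E(e^{b^\top Z}\mid Z\in rA)\le e^{\norm b^2/2+\psi(r)}$.
Hence $r\psi'\le2\psi$, and so $\mathsf N(rA)\ge\mathsf N(A)^{r^2}$. Summing over
the pieces and using the convexity of $x\mapsto x^{r^2}$ proves the first claim.
With $x=\mathsf N(E)$, the second follows from
$x-x(x/J)^{r^2-1}\le(r^2-1)x\log(J/x)$.
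\end{proof}

\section{Proofs for the scores and the covariance estimator}

\subsection{Proof of Lemma~\ref{lem:scores}}

The rule $Q_N$ is exact for trigonometric polynomials of degree at most $N-2$.
Thus $\phi_1,\ldots,\phi_p$ are orthonormal for $Q_N$, and the first two claims
follow by Bessel's inequality. The Sobolev embedding gives $s_1(\cJ)\le C$.

For $j\le N-1$, let $\Pi_jf$ be the piecewise linear interpolant of $f$ on $j$
equal intervals. On one such interval $T$, the Cauchy--Schwarz inequality gives
\[
 \sup_T|f-\Pi_jf|^2\le\iint_{T^2}|f'(s)-f'(t)|^2ds\,dt
 \le j^{1-2\varsigma}\iint_{T^2}\frac{|f'(s)-f'(t)|^2}{|s-t|^{2\varsigma-1}}ds\,dt .
\]
The last integrals sum over $T$ to at most $C|f|^2$, and each $T$ has quadrature
weight at most $2/j$. Hence $\norm{\cJ(f-\Pi_jf)}\le Cj^{-\varsigma}|f|$. Since
$\Pi_j$ has rank $j+1$ and $\cJ$ has rank at most $N-2$, the singular value bound
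follows. It implies $\ft\le C$ and
$\sum_{i>j}\lambda_i\le s_{j+1}(\cJ)^2\tr\Sigma\le Cj^{-3}$.

Let $g\sim N(0,\Sigma)$. Since $\Sigma\ne0$, some $j$ has
$\E(\int g\phi_j)^2>0$. By dominated convergence, this number is the limit of
$(\Omega_n)_{jj}=\E Q_N(g\phi_j)^2$. Thus $\lambda_1\ge c$. The claims about
$w_j$ follow from $\lambda_j\le\ft$ and $w_1(a)\ge\lambda_1/\ft$. Finally,
$A_1(a)\le j+Cj^{-3}/a$, and we take $j=\lceil a^{-1/4}\rceil$.

\subsection{Proof of Lemma~\ref{lem:DB}}

We use the projection method of \citet{Wu05}. Let $\cF_i$ be generated by
$(\eta_j)_{j\le i}$, and let
$\mathcal P_i=\E(\cdot\mid\cF_i)-\E(\cdot\mid\cF_{i-1})$. For $j\ge1$,
\begin{equation}
 \norm{\E(e_j\mid\cF_0)}_{L^\nu}\le\mathfrak d(j),\qquad
 \norm{e_j-\E(e_j\mid\eta_1,\ldots,\eta_j)}_{L^\nu}\le\mathfrak d(j).
 \label{eq:dep}
\end{equation}
The sequence $\norm{\E(e_j\mid\cF_0)}_{L^2}$ is nonincreasing and summable, so it
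is $O(1/j)$. Its square is $\sum_{i\ge j}b_i^2$, where
$b_i=\norm{\mathcal P_0e_i}_{L^2}$. Hence $\sum_{j\le i<2j}b_i\le Cj^{-1/2}$.
Together with $\norm{\mathcal C_j}_1\le\sum_{i\ge0}b_ib_{i+j}$, this proves the
first claim.

Under $H_0$, we have $\widehat\Omega^{\rm DB}=\cJ\widehat\Sigma\cJ^*$, where
\[
 \widehat\Sigma=\sum_{i,j\le N_D}\kappa_{i-j}\,\upsilon_i\otimes\upsilon_j,\qquad
 \upsilon_i=\sum_jc_je_{i+(m-j)h},\qquad
 \kappa_r=\frac{K(r/\ell)}{N_D-|r|}\ind(|r|<\ell).
\]
Its mean is
$\sum_{|r|<\ell}K(r/\ell)\sum_{j,j'}c_jc_{j'}\mathcal C_{r+(j'-j)h}$. Terms with
$j\ne j'$ involve only lags larger than $\ell$ in absolute value. Since
$\sum c_j^2=1$,
\[
 \norm{\E\widehat\Sigma-\Sigma}_1
 \le C\sum_r\min(1,|r|/\ell)^\beta\norm{\mathcal C_r}_1\le C\ell^{-\beta}.
\]

Let a superscript $\{k\}$ mean that $\eta_k$ is replaced by an independent copy,
and put $\tau_j=\norm{e_j-e_j^{\{0\}}}_{L^\nu}$. Then $\tau_j=0$ for $j<0$ and
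$\tau_j\le2\mathfrak d(j)$ for $j\ge1$. Writing
$e_i=\sum_{j\ge0}\mathcal P_{i-j}e_i$ and applying \eqref{eq:burk} for each $j$
gives $\norm{\sum x_ie_i}_{L^\nu}\le C(\sum x_i^2)^{1/2}$ for real $x_i$. In
particular, $\norm{\sum_j\kappa_{i-j}\upsilon_j}_{L^\nu}\le C\sqrt\ell/n$. Now
\[
 \widehat\Sigma-\widehat\Sigma^{\{k\}}
 =\sum_i(\upsilon_i-\upsilon_i^{\{k\}})\otimes\sum_j\kappa_{i-j}\upsilon_j
 +\sum_j\Big(\sum_i\kappa_{i-j}\upsilon_i^{\{k\}}\Big)
 \otimes(\upsilon_j-\upsilon_j^{\{k\}}).
\]
Let $s=\min(\nu,4)/2$ and $t_k=\sum_{i=1}^n\tau_{i-k}$, and use the
Hilbert--Schmidt norm. Jensen's and H\"older's inequalities give
$\norm{\mathcal P_k\widehat\Sigma}_{L^s}\le Ct_k\sqrt\ell/n$. Since $t_k\le C$
and $\sum_kt_k\le Cn$, \eqref{eq:burk} yields
$\norm{\widehat\Sigma-\E\widehat\Sigma}_{L^s}\le C\sqrt\ell\,n^{1/s-1}$.
Therefore
\[
 \norm{\widehat\Omega^{\rm DB}-\Omega_n}_1
 \le\sum_js_j(\cJ)^2\,\norm{\widehat\Sigma-\Sigma}_{\rm op}=O_{\Pp}(\fr_n).
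\]
If $P$ projects onto the negative eigenspaces of $\widehat\Omega^{\rm DB}$, then
\[
 \norm{\widehat\Omega^+-\widehat\Omega^{\rm DB}}_1=-\tr(P\widehat\Omega^{\rm DB})
 \le\tr\{P(\Omega_n-\widehat\Omega^{\rm DB})\}
 \le\norm{\widehat\Omega^{\rm DB}-\Omega_n}_1 .
\]
This completes the proof.

\section{Proofs for the Gaussian approximation}

\subsection{Proof of Lemma~\ref{lem:blocks}}

Call a family indexed by the windows $W\subseteq(0,n]$ \emph{negligible} if, for
some $\delta>0$, w.h.p.\ its norm is at most
$n^{-\delta}(n^{-\rho/2}|W|^{1/2}+n^{1/\nu})$ for all $W$. If $W$ is an arm of
$I$ and $(I,a)\in\cA_n$, then
\begin{equation}
 |W|^{-1/2}(n^{-\rho/2}|W|^{1/2}+n^{1/\nu})\le C\sqrt{a\log n}. \label{eq:arm}
\end{equation}

\emph{Step 1: dyadic levels.}
For $0\le r\le\log_2n'$, cut $(0,n']$ into intervals of length $2^r$, which form
level $r$. The blocks $B$ form level $r_0=\log_2q$. Let $e_i^{(r)}$ be the
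conditional mean of $e_i$ given the innovations in its level-$r$ interval. Put
$d_i^{(0)}=e_i^{(0)}$ and $d_i^{(r)}=e_i^{(r)}-e_i^{(r-1)}$. For a level-$r$
interval $A$, let $\Lambda_A=\sum_{i\in A}|d_i^{(r)}|$.

Within one level, the arrays $(d_i^{(r)})_{i\in A}$ are i.i.d.\ and centered. By
\eqref{eq:dep}, $\sum_{i\in A}\norm{e_i-e_i^{(r)}}_{L^\nu}\le\sum_j\mathfrak d(j)$.
Hence $\norm{\Lambda_A}_{L^\nu}\le C$ at every level, and the window sums of
$e_i-e_i^{(\log_2n')}$ are negligible.

Put $u_r=n^{1/\nu}2^{-r/(2\nu)}$. For each $\varepsilon>0$, w.h.p.
\begin{equation}
 \Lambda_A\le\varepsilon u_r\quad\text{for all $r$ and all level-$r$ intervals $A$}.
 \label{eq:maxlevel}
\end{equation}
Indeed, with $A_r=(0,2^r]$, the failure probability is at most
\[
 2\varepsilon^{-\nu}\sum_r2^{-r/2}
 \E\{\Lambda_{A_r}^\nu\ind(\Lambda_{A_r}>\varepsilon u_r)\},
\]
which tends to zero by dominated convergence.

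Given cutoffs $b_r>0$, let $\bar d_i^{(r)}=d_i^{(r)}\ind(\Lambda_A\le b_r)$ for
$i\in A$. A window consists of at most $2^{-r}|W|$ complete level-$r$ intervals
and two partial ones. The truncated sum over a complete interval has norm at
most $b_r$, second moment at most $C$, and mean of norm at most $Cb_r^{1-\nu}$.
Fix any $\kappa>0$. By \eqref{eq:bern}, outside an event of probability
$n^{-\kappa}$, all $r$ and all $W\subseteq(0,n']$ satisfy
\begin{equation}
 \Big|\sum_{i\in W}\bar d_i^{(r)}\Big|
 \le C_\kappa\{(2^{-r}|W|\log n)^{1/2}+b_r\log n+2^{-r}|W|b_r^{1-\nu}\}.
 \label{eq:level}
\end{equation}

\emph{Step 2: levels above $r_0$.}
Take $b_r=u_r$. By \eqref{eq:maxlevel}, w.h.p.\ nothing is truncated. Also
$2^{-r}n'u_r^{1-\nu}\le2u_r$. The sum of \eqref{eq:level} over $r>r_0$ is thus at
most
\[
 C\{(|W|\log n/q)^{1/2}+n^{1/\nu}q^{-1/(2\nu)}\log n\}.
\]
By \eqref{eq:q}, the window sums of $e_i-e_i^{(r_0)}$ are negligible.

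\emph{Step 3: levels up to $r_0$.}
Put $Y_B=\sum_{i\in B}e_i^{(r_0)}$ and
$Y_B^*=\max_{W\subseteq B}|\sum_{i\in W}e_i^{(r_0)}|$. These pairs are i.i.d.
Call $B$ bad if $Y_B^*>u$, and good otherwise.

Take $b_r=b:=u/\log^3n$ for $r\le r_0$. Since $q\le b^2$, the right side of
\eqref{eq:level} is at most $Cb\log n$ when $|W|\le q$. On the event
\eqref{eq:level}, therefore,
\[
 Y_B^*\le u+\Xi_B,\qquad \Xi_B=\sum_{A\subseteq B}\Lambda_A\ind(\Lambda_A>b),
\]
where the sum runs over all levels. Markov's inequality gives
$\Pp(\Xi_B>0)\le Cqb^{-\nu}$. Independence within a level and Minkowski's
inequality across levels give $\E\Xi_B^2\le Cqb^{2-\nu}\log^2n$. Off the event
\eqref{eq:level}, we use H\"older's inequality, the bound
$\norm{Y_B^*}_{L^\nu}\le Cq$, and a large $\kappa$. The result is
\begin{equation}
 \Pp(B\text{ bad})\le\bar\pi,\qquad
 \E\{(Y_B^*)^2\ind(B\text{ bad})\}\le Cu^2\bar\pi. \label{eq:bad}
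\end{equation}
The probability that some block contains two intervals of one level with
$\Lambda_A>b$ is at most $Cnqb^{-2\nu}\to0$. With \eqref{eq:maxlevel} and
$\sum_ru_r\le Cn^{1/\nu}$, this shows that
$\max_BY_B^*=o_{\Pp}(n^{1/\nu})$.

\emph{Step 4: proof of (a).}
Let $Y_B'=Y_B$ if $B$ is good. Otherwise let $Y_B'$ be a fresh draw from the law
of $Y_B$ given that $B$ is good. The conditional law of $Y_B'$ is the same in
both cases, so $(Y_B')$ is independent of the set of bad blocks. Define
$\zeta_B=Y_B'-\E Y_B'$. Since $\E Y_B=0$, \eqref{eq:bad} gives
\begin{equation}
 \E|\zeta_B-Y_B|^2\le Cu^2\bar\pi\le Cqn^{-\rho-\sigma},\qquad
 |\E Y_B'|\le Cu\bar\pi. \label{eq:zeta}
\end{equation}
Let $B(i)$ be the block containing $i$. The sum
$\sum_{i\in W}(e_i^{(r_0)}-\zeta_{B(i)}/q)$ has three parts. The centering
contributes at most $C|W|u\bar\pi/q\le C|W|^{1/2}n^{-\rho/2-\sigma}$. The good
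blocks only partly covered by $W$ contribute at most $Cu$. These two parts are
negligible. Finally, w.h.p.\ each bad block meeting $W$ contributes at most
$\varepsilon n^{1/\nu}$.

The expected number of bad blocks is at most $2n^{\sigma/4}$, so w.h.p.\ there
are at most $n^{\sigma/3}$. If $|W|>n^{1-2\sigma}$, then
$n^{-\rho/2}|W|^{1/2}\ge n^{1/\nu+\sigma/2}$, and their total contribution is
negligible. The probability that some window of length at most $n^{1-2\sigma}$
meets two bad blocks is at most $Cn^{4\nu\gamma-2\sigma}\to0$. Now
\eqref{eq:arm} proves (a), after decreasing $\delta$ and $\varepsilon$.

\emph{Step 5: proof of (b) and (c).}
We use the martingale approximation of \citet{Gordin}. By \eqref{eq:dep},
$\mathsf z_i=\sum_{j\ge1}\E(e_{i+j}\mid\cF_i)$ converges in $L^\nu$. The
variables $e_i+\mathsf z_i-\mathsf z_{i-1}$ are stationary martingale differences
with covariance $\Sigma$. Their sum $\mathsf M_B$ over $B$ has covariance
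$q\Sigma$, and $\norm{Y_B-\mathsf M_B}_{L^2}\le C$. By \eqref{eq:q} and
\eqref{eq:zeta},
\[
 \E|\zeta_B-\mathsf M_B|^2\le Cqn^{-\rho-\gamma},
\]
which proves (b).

Let $(\Gamma_B,\Gamma_B')$ be i.i.d.\ centered Gaussian pairs with the covariance
of $(\zeta_B,\mathsf M_B)$. With further independent $g_i'\sim N(0,\Sigma)$, put
$g_i=g_i'+q^{-1}(\Gamma_B'-\sum_{j\in B}g_j')$ for $i\in B$. The $g_i$ are i.i.d.\
$N(0,\Sigma)$. The sum $\sum_{i\in W}(g_i-\Gamma_{B(i)}/q)$ is Gaussian with
second moment at most $C(|W|n^{-\rho-\gamma}+q)$. By \eqref{eq:LM} and
\eqref{eq:q}, these sums are negligible, and
\begin{equation}
 \Pp(|\Gamma_B|>u)+\E\{|\Gamma_B|^2\ind(|\Gamma_B|>u)\}\le\exp(-n^\gamma).
 \label{eq:gtail}
\end{equation}
Together with \eqref{eq:arm}, this proves (c).

\subsection{Proof of Lemma~\ref{lem:forms}}

We have $Q(z,x)=\sum_jb_j\ip{f_j}x$ with $|b_j|\le|\ip{f_j}z|$. The $f_j$ are
orthogonal and $\theta<2\varsigma$, so \eqref{eq:svd} gives \eqref{eq:Q1}.

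Let $J$ be a power of two, and put
$S=\sum_{J\le j<2J}b_j^2\le(2J)^\theta H_a(z)$. The variable
$\sum_{J\le j<2J}b_j\ip{f_j}\xi$ is bounded by
$Cua^{-1/2}J^{-\varsigma}S^{1/2}$. Its second moment is at most $CqS$, by
\eqref{eq:svd}, Lemma~\ref{lem:blocks}(b) and $a\ge n^{-\rho}$. Its absolute
third moment is thus at most
\[
 Cqua^{-1/2}J^{3\theta/2-\varsigma}H_a(z)^{3/2}.
\]
Likewise, $(\sum_{J\le j<2J}\ip{f_j}\xi^2)^{1/2}$ is bounded by
$Cua^{-1/2}J^{-\varsigma}$ and has second moment at most $CqJ$. Its third moment
is at most $Cqua^{-1/2}J^{1-\varsigma}$. Both exponents of $J$ are negative, so
Minkowski's inequality over $J$ proves \eqref{eq:Q2}.

\subsection{Proof of Lemma~\ref{lem:replace}}

By \eqref{eq:svd}, $\E H_a\{\sC_I(g)\}\le\sum j^{-\theta}<\infty$. By
\eqref{eq:LM}, \eqref{eq:Q1} and Lemma~\ref{lem:blocks}(c), there is $C_0$ such
that w.h.p.\ $H_a\{z_I(\widetilde\Gamma)\}\le(C_0-2)\log n$ on $\cA_n'$.

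Put $\varkappa=n^{-\gamma/4}$. For $\iota=(I,a)\in\cA_n'$ and an array $x$, define
\[
 \varphi_{0\iota}=\frac{H_a\{z_I(x)\}}\varkappa,\qquad
 \varphi_{v\iota}=\frac{V_a\{z_I(x)\}-y_v(\iota)}\varkappa\quad(1\le v\le G),
\]
omitting terms with $y_v(\iota)=\infty$. For $0\le v\le G$, let
$S_v=\log\sum_\iota e^{\varphi_{v\iota}}$ and
$\mathsf p_{v\iota}=e^{\varphi_{v\iota}-S_v}$. Let $\Psi:\R^{G+1}\to[0,1]$ be
smooth, with partial derivatives up to order three bounded by an absolute
constant. Suppose that $\Psi$ vanishes when $\varkappa S_0\ge C_0\log n$. For
$F(x)=\Psi(S_0,\ldots,S_G)$, we claim that
\begin{equation}
 |\E F(\zeta)-\E F(\widetilde\Gamma)|\le CG^3n^{-\gamma/4}\log^2n. \label{eq:lind}
\end{equation}

Let $x^t$ have independent entries, equal to $\zeta_B$ with probability $t$ and
to $\widetilde\Gamma_B$ otherwise. Let $x^{t,B}[\xi]$ be $x^t$ with its $B$th
entry set to $\xi$. Then
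\begin{equation}
 \frac d{dt}\E F(x^t)
 =\sum_B\E\{F(x^{t,B}[\zeta_B])-F(x^{t,B}[\widetilde\Gamma_B])\}. \label{eq:interp}
\end{equation}
Fix $B$ and condition on $x^\circ=x^{t,B}[0]$. For $|\xi|\le2u$, consider the
segment $s\mapsto x^{t,B}[s\xi]$, $0\le s\le1$. By \eqref{eq:coef} and
\eqref{eq:Q1}, each $H_a(z_I)^{1/2}$ changes by $o(1)$ along it. So $F$ vanishes
on all such segments unless $H_a\{z_I(x^\circ)\}\le2C_0\log n$ on $\cA_n'$, which
we now assume. Each $\varphi_{v\iota}$ then changes by at most
$Cn^{-\gamma}\log n/\varkappa\le1$. Hence $\mathsf p_{v\iota}$ stays within a
factor $e^2$ of $\mathsf p_{v\iota}(x^\circ)$. In particular,
$\mathsf p_{v\iota}(x^\circ)\le e^2\mathsf p_{v\iota}(x^t)$.

Let $Q$ be the form appearing in $\varphi_{v\iota}$, and put
\[
 \mathsf m_{v\iota}(\xi)=\varkappa^{-1}|\mathsf c_{I,B}|
 \{|Q(z_I(x^\circ),\xi)|+Q(\xi)^{1/2}\}.
\]
Since $\mathsf c_{I,B}^2Q(\xi)\le1$, the derivatives in $s$ satisfy
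$|\varphi_{v\iota}'|\le2\mathsf m_{v\iota}$,
$|\varphi_{v\iota}''|\le2\mathsf m_{v\iota}^2$ and $\varphi_{v\iota}'''=0$. It
follows that
$|S_v^{(r)}|\le C\sum_\iota\mathsf p_{v\iota}\mathsf m_{v\iota}^r$ for
$r=1,2,3$. The chain rule and H\"older's inequality give
\[
 |F'''|\le CG^2\sum_{v,\iota}\mathsf p_{v\iota}(x^\circ)\,\mathsf m_{v\iota}(\xi)^3 .
\]
For $\xi=\zeta_B$ or $\xi=\widetilde\Gamma_B$, \eqref{eq:Q2} and \eqref{eq:coef}
give
\[
 \E\{\mathsf m_{v\iota}(\xi)^3\mid x^\circ\}
 \le C\varkappa^{-3}n^{-\gamma}(\log n)^2\,q\,\mathsf c_{I,B}^2 .
\]

Expand both terms in \eqref{eq:interp} to second order at $s=0$. The linear terms
have mean zero. The quadratic term is a quadratic form in $\xi$ bounded by
$n^C|\xi|^2$, and $\zeta_B$ and $\Gamma_B$ have equal covariance. By
\eqref{eq:gtail}, its two means differ by at most $n^C\exp(-n^\gamma)$. The
remainders add up to at most
\[
 CG^2n^{-\gamma/4}(\log n)^2\,
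 \E\sum_{v,\iota}\mathsf p_{v\iota}(x^t)\,q\sum_B\mathsf c_{I,B}^2 .
\]
Since $\sum_\iota\mathsf p_{v\iota}=1$ and $q\sum_B\mathsf c_{I,B}^2\le1$,
integration over $t$ proves \eqref{eq:lind}.

Take $\Psi=\psi_0(S_0)\psi(S_1,\ldots,S_G)$, where the cutoff $\psi_0$ equals one
when $\varkappa S_0\le(C_0-1)\log n$. Note that
$0\le S_v-\max_\iota\varphi_{v\iota}\le8\log n$. The choice $\psi\equiv1$ shows
that $\E\psi_0(S_0)\to1$ for $\zeta$ as well as for $\widetilde\Gamma$. This
proves the first assertion.

Next, let $\psi$ be the indicator of $\varkappa^{-1}\cU-1$ convolved with a
smooth product density on $[-1,1]^G$. It lies between the indicators of
$\varkappa^{-1}\cU$ and $\varkappa^{-1}\cU-2$. Since
$\varkappa(8\log n+2)\le n^{-\gamma/5}$, \eqref{eq:lind} proves the second
assertion in both directions.

\subsection{Proof of Lemma~\ref{lem:stable}}

Use \eqref{eq:gaussfield} and condition on all $Z_{ij}$ with $j\ge2$. Write
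$Z=(Z_{i1})_{i\le n}$ and $U_I=U_{1,I}$. Then
\[
 M_v(Z)=\sup_{(I,a)\in\cA_n}\{w_1(a)U_I^2+\mathsf s_v(I,a)\}
\]
with deterministic $\mathsf s_v$. After translating $M$ and $\cU$, we may assume
$\sup\mathsf s_v=0$. This has three consequences.
\begin{enumerate}
\item[(i)] $c_wU_{I_v}^2\le M_v\le\max_IU_I^2$ for some deterministic split $I_v$.
\item[(ii)] $M_v(rZ)\ge r^2M_v(Z)$ for $r\ge1$.
\item[(iii)] For $t\ge0$, we have
$\{M_v\le t\}=\{|U_I|\le b_I\text{ for all }I\}$, where
$b_I^2=\inf_a\{t-\mathsf s_v(I,a)\}/w_1(a)\in[0,\infty]$.
\end{enumerate}
The complement of the set in (iii) is a disjoint union of at most $n^3$ convex
sets, according to the first violated linear constraint.

\emph{Proof of (a).}
We may assume $\omega\log n\le1$. Put $\vartheta=(\omega\log n)^{2/3}\ge\omega$.
Tile $\R^G$ by cubes $\prod_v(t_v,t_v+\omega]$. Let $E$ be the set of $Z$ for
which $M(Z)$ lies in a cube that meets $(\cU-\omega)\cap[2\vartheta,n]^G$. By
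(iii), $E$ is a disjoint union of at most $n^{6G}$ convex sets. By (i),
\[
 \Pp(M+\omega\in\cU)\le\mathsf N(E)+CG\sqrt\vartheta .
\]
On $E$ we have $M+2\omega\in\cU$ and $\min_vM_v\ge\vartheta$. With
$r^2=1+3\omega/\vartheta$, (ii) gives $rE\subseteq\{M-\omega\in\cU\}$.
Lemma~\ref{lem:dilate} gives
$\mathsf N(E)-\mathsf N(rE)\le CG\omega\log n/\vartheta$, and (a) follows.

\emph{Proof of (b).}
Fix $v$. Let $t$ be the $n^{-\sigma}$ quantile of $M_v$, so that
$\Pp(M_v<t)\le n^{-\sigma}\le\Pp(M_v\le t)$, and take $b_I$ from (iii). We show
that, for a small constant $\tau>0$,
\begin{equation}
 \Pp\{|U_I|\ge b_I-\tfrac12\tau^2\sqrt{\log n}\text{ for some $I$ with }\chi_I=1\}
 \le n^{-\sigma/5}. \label{eq:marks}
\end{equation}
Off this event, $\chi_I=1$ implies $U_I^2\le b_I^2-\tau^4\log n/4$. The terms of
$M_v$ with $\chi_I=1$ are then at most $t-c_w\tau^4\log n/4$. With
$\varepsilon_0=c_w\tau^4/8$, we get $M_v^-=M_v=M_v^+$ whenever $M_v\ge t$. A union
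bound over $v$ then proves (b).

Only splits with $L_I\le n^{1-2\sigma}$ matter in \eqref{eq:marks}, and we
consider no others. Let $n_1=\lceil n^{1-\sigma}\rceil$. For $I=(i_0,k,i_1)$, put
$U_I^\circ=\sum_{|i-k|\le n_1}\mathsf c_{I,i}Z_i$. The omitted terms belong to an
arm longer than $n_1$, and have total variance at most $L_I/n_1\le n^{-\sigma}$.
Thus $U_I^\circ$ has variance at least $1/2$, and
$\max_I|U_I-U_I^\circ|\le1$ outside an event of probability $1/n$.

Group the splits into cells according to $j=\lfloor k/n_1\rfloor$, and define
\begin{align*}
 p_j&=\Pp(|U_I^\circ|>b_I+1\text{ for some $I$ in cell }j),\\
 p_j'&=\Pp(|U_I^\circ|>b_I+1-\tau^2\sqrt{\log n}\text{ for some $I$ in cell }j).
\end{align*}
Cells whose indices agree modulo three involve disjoint sets of the $Z_i$. For
each residue class, therefore,
$\prod_j(1-p_j)\ge n^{-\sigma}-1/n\ge1/n$. Hence $\sum_jp_j\le3\log n$.

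We next show that, for small $\tau$,
\begin{equation}
 p_j'\le n^{\sigma/2}p_j+1/n. \label{eq:ratio}
\end{equation}
If some split in the cell has $b_I+1\le\tau\sqrt{\log n}$, then
$p_j\ge n^{-2\tau^2}\ge n^{-\sigma/2}$, and \eqref{eq:ratio} is trivial.
Otherwise $p_j'\le\mathsf N(E)$, where $E$ is the event that
$|U_I^\circ|>(1-\tau)(b_I+1)$ for some $I$ in the cell. With $r=1/(1-\tau)$, we
have $p_j=\mathsf N(rE)$. If $\mathsf N(E)\ge1/n$, Lemma~\ref{lem:dilate} gives
$p_j\ge n^{-4(r^2-1)}\mathsf N(E)$. This proves \eqref{eq:ratio} once
$4(r^2-1)\le\sigma/2$.

A given cell contains a split with $\chi_I=1$ with probability at most
$C(n_1/q)\bar\pi\le Cn^{-3\sigma/4}$, independently of $Z$. The probability in
\eqref{eq:marks} is therefore at most
\[
 1/n+Cn^{-3\sigma/4}\sum_jp_j'\le Cn^{-\sigma/4}\log n,
\]
as required.

\subsection{Proof of Lemma~\ref{lem:oracle}}

Round each $a$ up to a multiple $a'$ of $n^{-5}$. This maps $\cA_n$ into
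$\cA_n'$. Since $\rho<1/2$, the resolvent identity gives
\begin{equation}
 |V_a(z)-V_{a'}(z)|\le Cn^{-4}|z|^2. \label{eq:round}
\end{equation}
Also $\max_I|\sC_I(e)|^2\le\sum_i|e_i|^2=O_{\Pp}(n)$, and likewise for $g$.
Replace $y_v$ at each point of $\cA_n'$ by its infimum over the pairs rounded to
that point, and by $\infty$ elsewhere. W.h.p.\ this changes $M(e)$ and $M(g)$ by
at most $1/n$. By Lemma~\ref{lem:stable}(a), it suffices to treat the new
boundaries.

Combine \eqref{eq:Q1}, the bound on $H_a$ in Lemma~\ref{lem:replace}, and
Lemma~\ref{lem:blocks}(a) with a sufficiently small $\varepsilon$. For some
$0<\delta'\le\gamma/5$ and $\omega=n^{-\delta'}$, w.h.p.
\[
 |V_a\{\sC_I(e)\}-V_a\{z_I(\zeta)\}|\le\omega+\varepsilon_0\chi_I\log n
 \quad\text{on }\cA_n' .
\]
Thus $M^-(\zeta)-\omega\le M(e)\le M^+(\zeta)+\omega$. In the same way,
Lemma~\ref{lem:blocks}(c) shows that w.h.p.\ $M^\pm(\widetilde\Gamma)$ and
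$M^\pm(g)$ differ by at most $\omega$ in each coordinate.

The set of bad blocks is independent of $\zeta$ and of $\widetilde\Gamma$. We may
therefore condition on it and apply Lemma~\ref{lem:replace}, obtaining
\[
 \Pp\{M^-(g)-3\omega\in\cU\}-o(1)\le\Pp\{M(e)\in\cU\}
 \le\Pp\{M^+(g)+3\omega\in\cU\}+o(1).
\]
By Lemma~\ref{lem:stable}, both bounds equal $\Pp\{M(g)\in\cU\}+o(1)$.

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

Here $G=1$, but we keep $G$ in the notation for the next proof. Choose $\Delta_n$
with $\fr_n=o(\Delta_n)$ such that
\[
 \omega_n=\Delta_n\{A_1(a_n)+\log n\}/a_n
 \quad\text{satisfies}\quad G^3\omega_n\log n\to0 .
\]
Note that $\omega_n\ge1/n$. By Lemma~\ref{lem:DB}, the event
$\mathcal E=\{\norm{\widehat\Omega^+-\Omega_n}_1\le\Delta_n\}$ holds w.h.p.

On $\mathcal E$, the matrix inverted in $\widehat V_a$ is within $\Delta_n$ of
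$R_a^{-1}$ in operator norm, and $R_a^{-1}\succeq a\ft\,\mathbf I_p$. Also, the
partial derivatives of $\lambda/\{(1-a)\lambda+at\}$ in $\lambda$ and $t$ are
bounded by $1/(at)$ and $\lambda/(at^2)$. With Lidskii's inequality, these facts
give
\begin{equation}
 |\widehat V_a(I)-V_a\{\sC_I(e)\}|\le\frac{C\Delta_n}{a_n}V_a\{\sC_I(e)\},\qquad
 \sum_j\sup_{a\ge a_n}|\widehat w_j(a)-w_j(a)|\le\frac{C\Delta_n}{a_n}.
 \label{eq:plug}
\end{equation}

Let $D_a^g(I)=[V_a\{\sC_I(g)\}-A_1(a)]/\{2A_2(a)\}^{1/2}$. By \eqref{eq:LM} and
\eqref{eq:round}, there is $C_1$ such that w.h.p.
\begin{equation}
 |D_a^g(I)|<C_1\log n,\qquad V_a\{\sC_I(g)\}\le C_1\{A_1(a_n)+\log n\}
 \quad\text{on }\cA_n. \label{eq:envelope}
\end{equation}
Lemma~\ref{lem:oracle} transfers the second bound to $e$. Hence, w.h.p.,
\begin{equation}
 \sup_{\cA_n}|\widehat V_a(I)-V_a\{\sC_I(e)\}|\le C_2\omega_n. \label{eq:obs}
\end{equation}
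Couple $V^*$ with $g$ through \eqref{eq:gaussfield}. By \eqref{eq:plug},
\eqref{eq:LM} and a union bound over the splits, on $\mathcal E$ we have
\begin{equation}
 \Pp^*\Big[\sup_{\cA_n}|V_a^*(I)-V_a\{\sC_I(g)\}|>C_2\omega_n\Big]\le n^{-3},
 \label{eq:ref}
\end{equation}
after enlarging $C_2$.

We show that both probabilities in the theorem are uniformly within $o(1)$ of
\[
 \mathsf P(x)=\Pp\{D_a^g(I)\le x(I,a)\text{ on }\cA_n\},
\]
the conditional one on $\mathcal E$. Suppose first that every finite value of $x$
has modulus at most $C_1\log n$. By \eqref{eq:plug}, the random boundary
$\widehat A_1+x(2\widehat A_2)^{1/2}$ is then within $C\omega_n$ of
$y=A_1+x(2A_2)^{1/2}$. The claim follows from \eqref{eq:obs}, \eqref{eq:ref},
Lemma~\ref{lem:oracle} and Lemma~\ref{lem:stable}(a).

If we know only that $x\ge-C_1\log n$, replace its values above $C_1\log n$ once
by $C_1\log n$ and once by $\infty$. These two functions bracket $x$. By
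\eqref{eq:envelope}, their values of $\mathsf P$ differ by $o(1)$.

Finally, suppose $x<-C_1\log n$ at some pair. Bound $x$ above by the function
equal to $-C_1\log n$ at that pair and to $\infty$ elsewhere. The first case and
\eqref{eq:envelope} show that all three probabilities are $o(1)$.

\subsection{Proof of Theorem~\ref{thm:level}}

It suffices to find deterministic distribution functions $F_n$, with largest jump
$o(1)$, that uniformly approximate the law of the statistic and, on
$\mathcal E$, its conditional reference law. Indeed, for each small $\kappa>0$,
the critical value then lies w.h.p.\ between the $1-\alpha-\kappa$ and
$1-\alpha+\kappa$ quantiles of $F_n$. The rejection probability is therefore
within $\kappa+o(1)$ of $\alpha$.

For (a), set $x_n=\infty$ outside $\mathcal B_n$ and take
$F_n(t)=\mathsf P(x_n+t)$. The preceding proof gives the approximation. A jump of
$F_n$ equals $\Pp\{M(g)=0\}$ for a suitable boundary. It is uniformly $o(1)$ by
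Lemma~\ref{lem:stable}(a).

For (b), let $y_v=0$ on $\mathcal S_v\times\{a^{(v)}\}$ and $y_v=\infty$
elsewhere. Then $M_v(g)^{1/2}$ is a nonzero $1$-Lipschitz seminorm of
$(Z_{ij})$. So the distribution function $F_v$ of $M_v(g)$ is continuous, and
strictly increasing on $[0,\infty)$. By \eqref{eq:ref}, on $\mathcal E$,
\begin{equation}
 F_v(t-C_2\omega_n)-n^{-3}\le\widehat F_v(t)\le F_v(t+C_2\omega_n)+n^{-3}.
 \label{eq:levy}
\end{equation}

Let $\kappa_n=C(\omega_n\log n)^{1/3}$ with $C$ large, so that $G\kappa_n\to0$ and
$\kappa_n\ge n^{-1/3}$. By Lemma~\ref{lem:stable}(a), $F_v$ changes by at most
$\kappa_n/2$ over any interval of length $2C_2\omega_n$. If
$\kappa_n/2\le F_v(t)\le1-\kappa_n/2$, then $t\le n$ by \eqref{eq:LM}. For such
$t$, \eqref{eq:iso} gives
\[
 |F_v(t\pm1/n)-F_v(t)|\ge c\kappa_nn^{-3/2}\ge n^{-3}.
\]
Put $\omega_n'=2C_2\omega_n+1/n$. Combining these facts with \eqref{eq:levy}, we
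obtain
\[
 F_v(t-\omega_n')\le\widehat F_v(t')\le F_v(t+\omega_n')
 \quad\text{if }\kappa_n\le F_v(t)\le1-\kappa_n\text{ and }|t'-t|\le C_2\omega_n .
\]

Define the coordinatewise nondecreasing function
$\psi(t)=\sum_v\varpi_v\cot[\pi\{1-F_v(t_v)\}]$. By \eqref{eq:obs} and
Lemma~\ref{lem:oracle}, outside an event of probability $2G\kappa_n+o(1)$,
\[
 \psi\{M(e)-\omega_n'\}\le\mathfrak C_n\le\psi\{M(e)+\omega_n'\}.
\]
By \eqref{eq:ref}, the same holds under $\Pp^*$ for the reference statistic, with
$M(g)$ in place of $M(e)$. The sets $\{\psi>x\}$ are upper sets. By
Lemmas~\ref{lem:oracle} and~\ref{lem:stable}(a), both laws are uniformly
approximated by the distribution function $F_n$ of $\psi\{M(g)\}$. This variable
is strictly increasing along almost every ray in the space of $(Z_{ij})$, so
$F_n$ is continuous.

\subsection{Proof of Corollary~\ref{cor:bridge}}

Identify $\R^p$ with the span of $\phi_1,\ldots,\phi_p$. For $f\in\cH$ and a
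trigonometric polynomial $f_0$, Lemma~\ref{lem:scores} gives $\cJ f_0=f_0$
eventually, and $\limsup\norm{\cJ(f-f_0)}^2\le\int(f-f_0)^2$. The uniformly
bounded maps $\cJ$ therefore converge strongly to the embedding
$\cH\to L^2[0,1]$. As $\Sigma$ is trace class, $\Omega_n$ converges in trace norm
to the long-run covariance on $L^2[0,1]$. By Lemma~\ref{lem:DB}, so does
$\widehat\Omega^+$, in probability. As in \eqref{eq:plug}, the inverses converge
in operator norm and the weights in $\ell^1$, uniformly over $a\ge a_-$.

The normalized partial sums of an $L^\nu$--$m$-approximable Hilbert-valued
sequence with $\nu>2$ converge weakly to Brownian motion with the long-run
covariance \citep[Theorem~1.2]{Jirak}. Apply this in $\cH$ and use the extended
continuous mapping theorem. Expanding the resulting bridge in the eigenfunctions
of its covariance on $L^2[0,1]$ gives the stated limit.

\subsection{Proof of Theorem~\ref{thm:sharp}}

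If \eqref{eq:iff} holds, all scanned pairs lie in $\cA_n$ for some $c_*>0$, and
Theorem~\ref{thm:level}(a) applies.

Suppose instead that $a_nL_n\log n=o(n^{2/\nu})$ along a subsequence. Along it,
$L_n\le n^{1-3\sigma}$ eventually. For $l=2,3,\ldots$ we select increasing terms
$n_l$ of this subsequence, and write
\[
 \pi_l=l/n_l,\qquad x_l^2=l\,a_{n_l}L_{n_l}\log n_l .
\]
For fixed $l$, both $\pi_lx_l^\nu$ and $\pi_lx_l^2/a_{n_l}$ tend to zero as $n_l$
moves out along the subsequence. We can therefore choose $n_l$ inductively so
that $l\le\min(p_{n_l},\log n_l)$ and
\[
 \pi_l\le2^{-l},\qquad \pi_lx_l^\nu|\phi_l|^\nu\le2^{-l},\qquad
 \pi_lx_l^2\le2^{-l}\min_{2\le j\le l}a_{n_j}.
\]
Let the $e_i$ be i.i.d., equal to $\pm x_l\phi_l$ with probability $\pi_l/2$ each
for $l\ge2$, and zero otherwise. They satisfy Assumptions~\ref{as:dep}
and~\ref{as:kernel}.

Now take $n=n_l$, $a=a_n$ and $L=L_n$, and let $l\to\infty$. By
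Lemma~\ref{lem:scores}, the values $\pm x_j\phi_j$ with $j<l$ affect only the
first $l-1$ scores. The other values contribute at most
$2\sum_{j\ge l}\pi_jx_j^2\le a$ to $\tr\Omega_n$. Hence $(\Omega_n)_{ll}\le a$ and
$A_1(a)\le l+C$. By Lemma~\ref{lem:DB} and \eqref{eq:plug}, w.h.p.
\[
 (\widehat\Omega^+)_{ll}\le2a,\qquad\widehat\ft\le C,\qquad
 \widehat A_2(a)\le\widehat A_1(a)\le Cl,\qquad\widehat w_1(1)\ge c .
\]

Since $n\pi_l=l\to\infty$, w.h.p.\ there is a first $k\in(n/4,3n/4]$ with
$e_k=\pm x_l\phi_l$. Given $k$, the other errors are independent and symmetric,
and their $l$th scores have variance at most $2a$. For $I=(k-L,k,k+L)$, the $l$th
coordinate of $\sC_I(\widehat\xi)$ thus has modulus at least
$x_l/\sqrt{2L}-O_{\Pp}(\sqrt a)$. Every positive definite matrix $S$ satisfies
$z^\top S^{-1}z\ge z_l^2/S_{ll}$. Therefore, w.h.p.,
\[
 \widehat V_a(I)\ge c\,l\log n,\qquad D_a(I)\ge c\sqrt l\,\log n .
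\]

On the other hand, the weights are nonincreasing in the ridge, and
$\widehat A_2(a')\ge\widehat w_1(1)^2\ge c$ for all $a'$. Hence
$D_{a'}^*(I')\le CV_a^*(I')$ for every $a'\ge a$ and every split $I'$. By
\eqref{eq:LM}, w.h.p.\ the critical value is at most
$C(l+\log n)\le2C\log n$. The rejection probability therefore tends to one along
$(n_l)$.

\end{document}
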